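# A SHORT PROOF OF OPTIMALITY CONDITIONS FOR SYSTEMS OF SECOND ORDER DIFFERENTIAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Mahmudov and Demir Sağlam on sufficient conditions of optimality in the Bolza problem with second order differential inequalities. After a change of adjoint variable, it consists in differentiating one scalar function. No second derivative of an adjoint function occurs, so the theorem holds under weaker regularity assumptions. The accompanying necessary conditions for discrete problems, convex and nonconvex, follow from one nearest point argument, without dual cones or local tents. An example shows that the gain in regularity is strict.

**Key words:** Differential inequality, Bolza problem, Adjoint inclusion, Verification function.

## 1. Introduction and Needed Facts

In the paper [7], Mahmudov and Demir Sağlam study a Bolza problem with constraints $W_k(x,x',x'')\le 0$, continuing the works [4,8]. They obtain optimality conditions for a discrete problem, transfer them to a difference approximation, and find an adjoint differential inclusion by a formal passage to the limit. Their main result, Theorem 5.1, states that this inclusion and a boundary condition imply optimality.

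The proof in [7] treats two adjoint functions $x^*,\psi^*$ separately, applying a second order Green formula to $x^*$ and the product rule to $\psi^*$, and then collecting the boundary terms. The paper [5] uses the same scheme for differential inclusions of any order, and the paper [6] uses the higher order Green formula in problems with state constraints. Here we replace $\psi^*$ by $p=x^{*\prime}+\psi^*$. The adjoint inclusion then bounds the derivative of

$$V=\langle p,x-\tilde x\rangle-\langle x^*,x'-\tilde x'\rangle ,$$

and one integration gives the theorem.

The principle behind this argument is classical. Pairing an adjoint arc with the increment of the state is the method of Mangasarian [9] and Rockafellar [11], and $V$ is an affine verification function in the sense of Krotov [3]. The pair $(p,-x^*)$ is the costate of $(x,x')$ in the framework of [11], and its endpoint values already occur in the boundary conditions of [5,7]. Compared with [7], our proof removes the Green formula and a regularity hypothesis. Compared with a specialization of the classical first order argument, it saves only the reduction to that setting, and we claim no new principle.

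In Section 2, the problems are formulated.

In Sections 3 and 4, we reprove the discrete conditions of [7] by a descent argument of the kind used for the multiplier rules of John [2] and Pshenichnyi [10] (see also [1]). We also explain how the discrete sufficiency assertion of [7] must be read.

In Section 5, the main theorem is proved. This proof uses only the definition of a subgradient and the calculus of absolutely continuous functions, and it can be read right after Section 2. Our theorems carry the same numbers as their counterparts in the arXiv version of [7].

As usual, $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. The subdifferential of a convex function $\varphi$ is

$$\partial\varphi(z_0)=\{\xi:\ \varphi(z)-\varphi(z_0)\ge\langle\xi,z-z_0\rangle\ \text{ for all } z\}.$$

The next notion is needed only for the discrete problems.

**Definition 1.1** A nonempty compact convex set $D$ is an *upper estimate* of a function $\varphi$ at $z$ if

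$$\limsup_{\lambda\downarrow0}\frac{\varphi(z+\lambda d)-\varphi(z)}{\lambda}\le\max_{\xi\in D}\langle\xi,d\rangle\quad\text{for all } d. \tag{1}$$

We quote one standard fact [12, Theorem 23.4]: if a convex function $\varphi$ is finite near $z$, then $\partial\varphi(z)$ is nonempty, compact and convex, and its support function is the directional derivative of $\varphi$ at $z$. Thus $\partial\varphi(z)$ is an upper estimate.

For a nonconvex function, the paper [7] takes a continuous convex upper approximation (CUA) and defines $\partial\varphi(z)$ as its subdifferential at the origin. Such a CUA is a finite, convex, positively homogeneous function of $d$ majorizing the left side of (1). By the quoted fact, this set $\partial\varphi(z)$ is again an upper estimate. For a differentiable function one takes the set consisting of the gradient.

## 2. Problem Statement

Let $W_k:\mathbb R^{3n}\to\mathbb R$, $k\in I=\{1,\dots,m\}$, and $f(\cdot,t),q:\mathbb R^n\to\mathbb R$ be given. We write $I(z)=\{k\in I: W_k(z)=0\}$. A sum of sets over an empty index set is $\{0\}$.

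For $N\ge3$, the discrete problem is

$$\text{(PD)}\qquad
\begin{gathered}
\text{minimize }\sum_{t=2}^{N-1}f(x_t,t),\\
W_k(z_t)\le0,\quad z_t=(x_t,x_{t+1},x_{t+2}),\quad t=0,\dots,N-2,\ k\in I,\\
x_0=\bar\upsilon_0,\quad x_1=\bar\upsilon_1 .
\end{gathered}$$

The continuous problem is

$$\text{(PC)}\qquad
\begin{gathered}
\text{minimize }J[x]=\int_0^1f(x(t),t)\,dt+q(x(1)),\\
W_k(z(t))\le0,\quad z(t)=(x(t),x'(t),x''(t)),\quad\text{a.e. }t\in[0,1],\ k\in I,\\
x(0)=\upsilon_0,\quad x'(0)=\upsilon_1 .
\end{gathered}$$

A feasible arc of (PC) satisfies the constraints and is absolutely continuous together with its first derivative. As in [7], the integral in $J$ is understood to exist on feasible arcs. The triples belonging to a trajectory $\tilde x$ are denoted by $\tilde z_t$ and $\tilde z(t)$.

## 3. Optimality Conditions for Discrete Inequalities

**Theorem 3.1** Let $W_k$ and $f(\cdot,t)$ be convex, and let $\{\tilde x_t\}$ be optimal in (PD). Then there exist numbers $\mu\in\{0,1\}$ and $\alpha_t^k\ge0$, $k\in I(\tilde z_t)$, not all zero, and vectors $x_t^*,u_t^*$ with $u_0^*=0$, such that

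$$\big(x_t^*-u_t^*-\mu g_t,\ u_{t+1}^*,\ -x_{t+2}^*\big)\in\sum_{k\in I(\tilde z_t)}\alpha_t^k\,\partial W_k(\tilde z_t),\quad t=0,\dots,N-2, \tag{2}$$

$$x_{N-1}^*-u_{N-1}^*=\mu g_{N-1},\qquad x_N^*=0. \tag{3}$$

Here $g_0=g_1=0$, and $g_t$ is some element of $\partial f(\tilde x_t,t)$ for $2\le t\le N-1$. Conversely, a feasible trajectory satisfying (2), (3) with $\mu=1$ is optimal.

*Proof.* Let $H$ be the Euclidean space of sequences $h=(h_0,\dots,h_N)$ with $h_0=h_1=0$. We identify linear forms on $H$ with elements of $H$. Let $C_0$ be the set of forms

$$h\mapsto\sum_{t=2}^{N-1}\langle g_t,h_t\rangle,\qquad g_t\in\partial f(\tilde x_t,t).$$

For $k\in I(\tilde z_t)$, let $C_t^k$ be the set of forms

$$h\mapsto\langle\xi,(h_t,h_{t+1},h_{t+2})\rangle,\qquad\xi\in\partial W_k(\tilde z_t).$$

These finitely many sets are compact and convex, so the convex hull $C$ of their union is compact.

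Suppose $0\notin C$. Let $c$ be the point of $C$ nearest to $0$, and put $h=-c$. Every form in $C$ is at most $-|c|^2<0$ at $h$. By (1), passing from $\tilde x$ to $\tilde x+\lambda h$ with small $\lambda>0$ strictly decreases the cost and every active constraint function. Since the right side of (1) is finite, the inactive constraints remain satisfied. This contradicts optimality.

Hence $0$ is a convex combination of one element from each of the sets $C_0,C_t^k$. Denote the weights by $\mu,\alpha_t^k$, and rescale them so that $\mu\in\{0,1\}$. We obtain $g_t\in\partial f(\tilde x_t,t)$ and triples $(a_t,b_t,c_t)$ in the right side of (2) such that

$$\mu\sum_{t=2}^{N-1}\langle g_t,h_t\rangle+\sum_{t=0}^{N-2}\big\langle(a_t,b_t,c_t),(h_t,h_{t+1},h_{t+2})\big\rangle=0,\qquad h\in H. \tag{4}$$

Put $u_{t+1}^*=b_t$ and $x_{t+2}^*=-c_t$ for $0\le t\le N-2$, and put $u_0^*=0$, $x_0^*=a_0$, $x_1^*=a_1+u_1^*$. Then (2) holds for $t=0,1$. For $2\le t\le N-2$, the coefficient of $h_t$ in (4) is $\mu g_t+a_t+u_t^*-x_t^*$, and its vanishing gives (2). The coefficients of $h_{N-1}$ and $h_N$ give (3).

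Conversely, let (2), (3) hold with $\mu=1$, and denote the left side of (2) by $(a_t,b_t,c_t)$. The same comparison of coefficients gives (4). Take $h=x-\tilde x$ with $x$ feasible. By the subgradient inequality, the $t$-th term of the second sum in (4) is at most $\sum_{k\in I(\tilde z_t)}\alpha_t^kW_k(z_t)\le0$. Therefore

$$\sum_{t=2}^{N-1}\big[f(x_t,t)-f(\tilde x_t,t)\big]\ge\sum_{t=2}^{N-1}\langle g_t,h_t\rangle\ge0.\qquad\square$$

**Theorem 3.2** The necessity assertion of Theorem 3.1 holds for nonconvex functions $W_k$, $f(\cdot,t)$, provided that each of them is differentiable or admits a continuous CUA at the corresponding points of the optimal trajectory.

*Proof.* The proof of necessity used only that the sets $\partial W_k(\tilde z_t)$ and $\partial f(\tilde x_t,t)$ are upper estimates. □

In particular, the hypotheses of [7, Theorem 3.2] on local tents and on a direction in which the CUAs are negative are not needed.

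**Remark 3.1** Suppose that in the convex problem some feasible $x$ satisfies all the inequalities strictly. Then $\mu=1$, because for $\mu=0$ the left side of (4) would be negative at $h=x-\tilde x$.

**Remark 3.2** The sufficiency assertion of [7, Theorem 3.1] must be read as in its proof there, namely with $\mu=1$ and with the inclusions for $t=0,1$ included. Without these two inclusions, only (3) would remain for $N=3$, and it can be satisfied along any trajectory.

Nor does the non-degeneracy condition of [7] force $\mu=1$. Take

$$n=m=1,\quad N=3,\quad x_0=x_1=0,\quad f(x,2)=-x,\quad W_1(x,v_1,v_2)=(\max\{v_2,0\})^2 .$$

Both triples of the trajectory $(0,0,-1,-1)$ lie in the interior of $\{W_1\le0\}$, so that condition holds. But $W_1$ and its gradient vanish on this set. Hence, along every feasible trajectory, optimal or not, (2) and (3) hold exactly when $\mu=0$ and all $x_t^*,u_t^*$ vanish, the numbers $\alpha_t^k\ge0$ being arbitrary.

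## 4. Optimization of the Discrete-Approximation Problem

Let $\delta=1/N$, $\Delta x(t)=[x(t+\delta)-x(t)]/\delta$ and $z_\delta(t)=(x(t),\Delta x(t),\Delta^2x(t))$. The approximation of (PC) considered in [7] is

$$\text{(PDA)}\qquad
\begin{gathered}
\text{minimize }\sum_{t=2\delta,\dots,1-2\delta}\delta f(x(t),t)+q(x(1-\delta)),\\
W_k(z_\delta(t))\le0,\quad t=0,\delta,\dots,1-2\delta,\ k\in I,\\
x(0)=\upsilon_0,\quad\Delta x(0)=\upsilon_1 .
\end{gathered}$$

**Theorem 4.1** Let $W_k$, $q$ and $f(\cdot,t)$ be convex, with $f(\cdot,t)$ differentiable, and let $\tilde x$ be feasible in (PDA). Put $g(0)=g(\delta)=0$ and $g(t)=f_x'(\tilde x(t),t)$ for $t\ge2\delta$. If $\tilde x$ is optimal, then there exist numbers $\mu\in\{0,1\}$ and $\alpha_k(t)\ge0$, $k\in I(\tilde z_\delta(t))$, not all zero, and grid functions $x^*,u^*$ such that for $t=0,\dots,1-2\delta$

$$\begin{aligned}
\Big(&\frac{x^*(t)-u^*(t)+u^*(t+\delta)-x^*(t+2\delta)-\mu\delta g(t)}{\delta^2},\\
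&\frac{u^*(t+\delta)-2x^*(t+2\delta)}{\delta},\ -x^*(t+2\delta)\Big)\in\sum_{k\in I(\tilde z_\delta(t))}\alpha_k(t)\,\partial W_k(\tilde z_\delta(t)),
\end{aligned}\tag{5}$$

and

$$x^*(1-\delta)-u^*(1-\delta)\in\mu\,\partial q(\tilde x(1-\delta)),\qquad x^*(1)=0. \tag{6}$$

With $\mu=1$, these conditions are sufficient for optimality.

*Proof.* Problem (PDA) is (PD) with cost terms $\delta f$ and $q$ and with constraint functions $W_k\circ L$. Here $L$ is the linear map whose inverse is

$$L^{-1}(x,v_1,v_2)=(x,\ x+\delta v_1,\ x+2\delta v_1+\delta^2v_2).$$

The transpose of $L^{-1}$ is $T(a,b,c)=(a+b+c,\ \delta(b+2c),\ \delta^2c)$. Since $\langle\xi,w-z\rangle=\langle T\xi,Lw-Lz\rangle$, the map $T$ carries $\partial(W_k\circ L)(z)$ onto $\partial W_k(Lz)$. Thus the invertible map $\delta^{-2}T$ turns (2) into (5), with the numbers $\alpha_t^k$ divided by $\delta^2$, and (3) is (6). The normalization $u^*(0)=0$ is immaterial, as only $x^*(0)-u^*(0)$ occurs. Both assertions now follow from Theorem 3.1. □

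## 5. Sufficient Conditions of Optimality for Differential Inequalities

Let $\tilde x$ be a feasible arc of (PC). In [7, Theorem 5.1], the functions $x^*$, $x^{*\prime}$ and $\psi^*$ are assumed to be absolutely continuous and to satisfy

(i) $\displaystyle\big(x^{*\prime\prime}(t)+\psi^{*\prime}(t)-f_x'(\tilde x(t),t),\ \psi^*(t),\ -x^*(t)\big)\in\sum_{k\in I(\tilde z(t))}\alpha_k(t)\,\partial W_k(\tilde z(t))$ a.e.,

(ii) $\alpha_k(t)\ge0$ and $\alpha_k(t)W_k(\tilde z(t))=0$ a.e.,

(iii) $-\psi^*(1)-x^{*\prime}(1)\in\partial q(\tilde x(1))$ and $x^*(1)=0$.

Then $p=x^{*\prime}+\psi^*$ is absolutely continuous, and (i), (iii) become (7), (8) below. The following statement therefore contains that theorem in full.

**Theorem 5.1** Let $W_k$, $q$ and $f(\cdot,t)$ be convex, with $f(\cdot,t)$ differentiable. A feasible arc $\tilde x$ is optimal in (PC) if there exist absolutely continuous functions $x^*,p$ and numbers $\alpha_k(t)\ge0$ such that

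$$\big(p'(t)-f_x'(\tilde x(t),t),\ p(t)-x^{*\prime}(t),\ -x^*(t)\big)\in\sum_{k\in I(\tilde z(t))}\alpha_k(t)\,\partial W_k(\tilde z(t))\quad\text{a.e.}, \tag{7}$$

$$-p(1)\in\partial q(\tilde x(1)),\qquad x^*(1)=0. \tag{8}$$

*Proof.* Let $x$ be feasible, and put $h=x-\tilde x$ and $V=\langle p,h\rangle-\langle x^*,h'\rangle$. The function $V$ is absolutely continuous, with $V(0)=0$ and $V(1)=\langle p(1),h(1)\rangle$. Almost everywhere,

$$\begin{aligned}
V'&=\langle p',h\rangle+\langle p-x^{*\prime},h'\rangle-\langle x^*,h''\rangle\\
&\le\langle f_x'(\tilde x,t),h\rangle+\sum_{k\in I(\tilde z)}\alpha_k\big[W_k(z)-W_k(\tilde z)\big]\\
&\le f(x,t)-f(\tilde x,t).
\end{aligned}$$

The first inequality is (7) paired with $z-\tilde z=(h,h',h'')$. The second holds because $f(\cdot,t)$ is convex and $W_k(z)\le0=W_k(\tilde z)$ for $k\in I(\tilde z)$. Integrating and using (8), we get

$$J[x]\ge J[\tilde x]+\langle p(1),h(1)\rangle+q(x(1))-q(\tilde x(1))\ge J[\tilde x].\qquad\square$$

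**Remark 5.1** The numbers $\alpha_k(t)$ disappear before the integration, so they need not be integrable or even measurable in $t$.

**Remark 5.2** If $W_k$ does not depend on $x'$, the choice $p=x^{*\prime}$ gives [7, Corollary 5.1]. If $W_k$ does not depend on $x''$, take $x^*=0$ and $p=u^*$. The proof then uses neither $h''$ nor $h'(0)$, and it gives [7, Theorem 5.2], in which $\mu=1$ is understood.

**Example 5.1** The following problem is covered by (7), (8), but not by (i)–(iii):

$$\text{minimize }x(1),\qquad 1+|x'(t)|-x''(t)\le0,\qquad x(0)=0,\quad x'(0)=1-\sqrt e .$$

Put $s(t)=\operatorname{sgn}(t-\tfrac12)$, and define $\tilde x$ by

$$\tilde x(0)=0,\qquad\tilde x'(t)=s(t)\big(e^{|t-1/2|}-1\big).$$

Then $\tilde x''=1+|\tilde x'|$, so $\tilde x$ is feasible and the constraint is always active. For $t\ne\frac12$ we have $\partial W_1(\tilde z(t))=\{(0,s(t),-1)\}$. Conditions (7), (8) therefore reduce to

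$$p\equiv-1,\qquad x^{*\prime}=-1-s\,x^*\ \text{ a.e.},\qquad x^*(1)=0,\qquad\alpha_1=x^*\ge0\ \text{ a.e.}$$

The linear equation with this terminal value has the unique absolutely continuous solution

$$x^*(t)=\begin{cases}1-(2-\sqrt e)\,e^{t-1/2},&0\le t\le\frac12,\\[2pt] e^{1-t}-1,&\frac12\le t\le1.\end{cases}$$

It is nonnegative, so $\tilde x$ is optimal by Theorem 5.1. Any solution of (i)–(iii) would have the same $x^*$. But $x^{*\prime}$ jumps from $\sqrt e-2$ to $-\sqrt e$ at $t=\frac12$, so no solution with the regularity required in [7] exists.

## 6. Conclusion

In the adjoint variables $(p,x^*)$, the sufficiency theorem for second order differential inequalities follows from the product rule and the subgradient inequality, and it requires only first derivatives of the adjoint functions. The discrete necessary conditions follow from the fact that the origin lies in the convex hull of the subgradients of the cost and of the active constraints. This one fact covers both the convex and the nonconvex case.

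## References

[1] Ş. İ. Birbil, J. B. G. Frenk, G. J. Still, An elementary proof of the Fritz-John and Karush–Kuhn–Tucker conditions in nonlinear programming, *European J. Oper. Res.* 180 (2007), 479–484.

[2] F. John, Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant*, Interscience, 1948, 187–204.

[3] V. F. Krotov, *Global Methods in Optimal Control Theory*, Marcel Dekker, 1996.

[4] E. N. Mahmudov, Convex optimization of second order discrete and differential inclusions with inequality constraints, *J. Convex Anal.* 25 (2018), 293–318.

[5] E. N. Mahmudov, On the duality theory for problems with higher order differential inclusions, arXiv:1906.07721.

[6] E. N. Mahmudov, Optimal control of differential inclusions with endpoint and state constraints and duality, arXiv:2009.07721.

[7] E. N. Mahmudov, S. Demir Sağlam, Optimization of system of nonlinear second order differential inequalities, arXiv:2009.07512. See also: Necessary and sufficient conditions of optimality for second order discrete and differential inequalities, *Georgian Math. J.*, 407–424, doi:10.1515/gmj-2021-2134.

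[8] E. N. Mahmudov, I. Göksel, Optimization of the Bolza problem with second order differential inequalities, *J. Nonlinear Funct. Anal.* 2018, Article 41.

[9] O. L. Mangasarian, Sufficient conditions for the optimal control of nonlinear systems, *SIAM J. Control* 4 (1966), 139–152.

[10] B. N. Pshenichnyi, *Necessary Conditions for an Extremum*, Marcel Dekker, 1971.

[11] R. T. Rockafellar, Conjugate convex functions in optimal control and the calculus of variations, *J. Math. Anal. Appl.* 32 (1970), 174–222.

[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
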